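# The Price of Switching Coordinates in Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trade-off between regret and coordinate switching is characterized for stochastic strongly convex optimization with partial-gradient feedback. Salgia, Zhao and Vakili proposed a coordinate minimization framework with $O(\log T)$ regret and $O(\log T)$ switches over a horizon $T$. We show that every algorithm with logarithmic regret needs $\Omega(\log T)$ switches, and we determine what smaller budgets can achieve. In fixed dimension $d$, regret $\tilde O(\sqrt T)$ takes $d^2/8+O(d)$ switches, although $2d-3$ suffice for quadratics. A final error of $\tilde O(1/T)$ takes $(d^2/8+O(d))\log\log T$ switches. Both counts are necessary and sufficient, including the constant $1/8$. For smooth objectives with two equal blocks of coordinates, we obtain the exact minimax exponents for every budget. With any number of equal blocks of size at least four, the bounds match to within one sweep through the blocks. The lower bounds allow randomization, arbitrary query points and unlimited adaptivity between switches.

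## 1 Introduction

### 1.1 Stochastic Optimization with Coordinate Feedback

In stochastic convex optimization, a learner minimizes an unknown expected loss $f(x)=\mathbb E_\xi[F(x;\xi)]$ by querying points $x_1,\dots,x_T$. Under coordinate feedback, it also selects a coordinate $i_t$ and observes a noisy partial derivative at $x_t$. Online performance is measured by the cumulative regret, and offline performance by the error of a final output.

When the coordinates belong to different agents, each change of $i_t$ requires a message. The number of coordinate switches is then a third measure of performance.

### 1.2 From Coordinate Minimization to Switching Budgets

Stochastic coordinate descent switches a linear number of times. Salgia, Zhao and Vakili [1] introduced Progressive Coordinate Minimization (PCM), which stays with a coordinate until a prescribed precision is reached. With an efficient one-dimensional routine, their analysis gives $O(\log T)$ regret and $O(\log T)$ expected switches. They identify the small number of messages as a main advantage of the approach, but give no lower bound on it.

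PCM does not use all the freedom in its feedback model. While observing one partial derivative, a learner may move the other coordinates too. It can thus collect information about points that will matter only after several more switches. The limit on communication depends on how much can be learned in advance in this way.

### 1.3 Main Results

For the strongly convex and separably nonsmooth objectives of [1], on a cube of fixed dimension $d\ge2$, we prove the following.

| Target | Number of switches |
|---|---|
| Regret $O(\log T)$ | $\Omega(\log T)$ are necessary |
| Regret $\tilde O(T^r)$, for fixed $r\in(0,1)$ | $\big(\frac{d^2}{8}+O(d)\big)\frac{1-r}{r}$ are necessary and sufficient |
| Final error $\tilde O(1/T)$ | $\big(\frac{d^2}{8}+O(d)\big)\log\log T$ are necessary and sufficient |

The communication order of PCM therefore cannot be improved at its regret order. It can be improved exponentially if only the final point matters.

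For smooth objectives with two blocks of $m$ coordinates, the minimax regret and error with $K$ switches are
$$
\tilde\Theta\Big(T^{\frac{m+2}{m+2+2K}}\Big)\qquad\text{and}\qquad\tilde\Theta\Big(T^{-1+(\frac{m}{m+2})^K}\Big).
$$
In the plane, for example, one switch gives regret $T^{3/5}$ and two give $T^{3/7}$.

The quadratic dependence on $d$ has the following source. While the learner works on $a$ coordinates, it cannot see any term of $f$ that depends only on the other $d-a$. Such a term must have been learned earlier, which is a nonparametric problem in dimension $d-a$. The cost is governed by the product $a(d-a)$ of delay and dimension, and is largest when half of the coordinates are hidden.

### 1.4 Related Work

The closest work is that of Duchi, Ruan and Yun [2] on batched convex optimization. There, full gradients are observed but all queries in a round are fixed in advance. They show that $O(d\log\log T)$ rounds nearly recover the sequential rate, and they give lower bounds for fewer rounds. Simulating each round by a sweep through the coordinates gives $O(d^2\log\log T)$ switches for the offline problem.

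Their lower bounds do not transfer, because a switching budget places no limit on adaptivity. In one dimension, for instance, no switch is ever needed. We borrow from [2] the use of nested local perturbations and the recursion for their radii in the offline problem. Our perturbations depend on subsets of the coordinates and must remain hidden from a fully sequential learner.

Simchi-Levi and Xu [3] characterize multi-armed bandits under a switching budget, building on work on batched bandits [4, 5]. For a fixed number of arms, their regret exponent is determined by the number of sweeps through the arms. Here, a given exponent requires a number of sweeps proportional to $d$. Like [3], we handle adaptivity between switches with stopping times and a change of measure.

Switching-constrained online convex optimization [6, 7] charges for changes of the decision $x_t$, which are free here. The distributed models in [8, 9] give every agent a full stochastic gradient. The coordinate descent lower bound in [10] counts iterations under a span assumption. We know of no earlier minimax lower bound on coordinate switches in the model of [1].

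Our algorithms use two standard numerical ideas: multilevel sampling [11] and anchored decompositions of multivariate functions [12].

## 2 Problem Formulation

### 2.1 Objectives and Feedback

Let $\mathcal X=[0,1]^d$. The coordinates form $n\ge2$ blocks of size $m$, so $d=nm$. The case $m=1$ is that of scalar coordinates. Fix $0<\alpha<\beta$, $\sigma>0$ and $G\ge\beta\sqrt d$, all known to the learner.

As in [1], the class $\mathcal F$ consists of functions
$$
f(x)=\psi(x)+\sum_{l=1}^d\phi_l(x_l),
$$
where $\psi$ is $\alpha$-strongly convex and $\beta$-smooth, and each $\phi_l$ is convex. Both parts are unknown. Let $g(x)=\nabla\psi(x)+(\phi_l'(x_l))_l$ for fixed subgradient selections $\phi_l'$. We assume $\|g\|\le G$ on $\mathcal X$. Write $x^*$ for the minimizer and $f^*=f(x^*)$. The smooth subclass $\mathcal F^0\subset\mathcal F$ has $\phi_l=0$ and $\nabla f(x^*)=0$.

At time $t$, the learner chooses $x_t\in\mathcal X$ and a block $i_t$, using the past and a random seed. It observes
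$$
Y_t=g_{i_t}(x_t)+\zeta_t\in\mathbb R^m .
$$
Given the past and the query, $\zeta_t$ is centered and $\sigma$-sub-Gaussian in every direction. Function values are not observed. After time $T\ge3$, the learner outputs $\hat x\in\mathcal X$.

### 2.2 Performance and Communication Measures

The number of switches is $N=|\{t<T:i_{t+1}\ne i_t\}|$. Over a given class of objectives, the worst-case regret and error are
$$
R(T)=\sup_f\mathbb E\sum_{t=1}^T\big(f(x_t)-f^*\big),\qquad \mathrm{Err}(T)=\sup_f\mathbb E\big[f(\hat x)-f^*\big].
$$
Positive constants $c,C$ may change from line to line. They depend only on $d,\alpha,\beta,\sigma,G$, and never on $T$ or the switching budget. A tilde hides such constants and powers of $\log T$.

For $1\le a<n$, let $D_a=m(n-a)$ be the number of coordinates outside $a$ blocks. The two quantities that govern the trade-off are
$$
\rho=\max_{1\le a<n}a(D_a+2),\qquad \lambda=\max_{1\le a<n}\frac{a}{\log(1+2/D_a)}. \tag{1}
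$$
For $m=1$ and $d\ge3$, we have $\rho=\lfloor(d+2)^2/4\rfloor$. Since $D/2\le1/\log(1+2/D)\le D/2+1$, we also have $\lambda=d^2/8+O(d)$ for $m=1$.

## 3 Lower Bounds on Switching

This section concerns the class $\mathcal F^0$ with independent $\mathcal N(0,\sigma^2I)$ noise. The bounds therefore hold for $\mathcal F$ as well.

**Theorem 1.** *Let $K\ge0$ be an integer. Every algorithm with $\sup_f\mathbb E[N]\le K$ satisfies*
$$
R(T)\ge\frac{c}{(K+1)^6}\,T^{\frac{\rho}{\rho+2K}},\qquad \mathrm{Err}(T)\ge\frac{c}{(K+1)^7}\,T^{-1+e^{-K/\lambda}}.
$$

**Theorem 2.** *Fix $\gamma\ge2$. For all sufficiently large $T$, every algorithm with $R(T)\le\gamma\log T$ satisfies*
$$
\sup_f\mathbb E[N]\ge c\,\frac{\log T}{\log\gamma}.
$$

Both theorems concern the expected number of switches, so they cover the random termination rules of PCM. They hold for every ratio $\beta/\alpha>1$, however close to one.

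### 3.1 The Hard Objectives

Fix $1\le a<n$ and put $D=D_a$. Let $\mathcal S$ be the family of all sets of $n-a$ blocks. For $S\in\mathcal S$, let $x_S\in\mathbb R^D$ be the corresponding subvector of $x$.

Choose a symmetric matrix $H$ with spectrum in $(\alpha,\beta)$ such that
$$
(H^{-1})_{S',S}\ \text{ is invertible for all }S,S'\in\mathcal S. \tag{2}
$$
To obtain one, take $H^{-1}=\frac{2}{\alpha+\beta}I+t\,\big(\frac1{i+j}\big)_{i,j}$. All square minors of a Cauchy matrix are nonzero, so each determinant in (2) is a nonzero polynomial in $t$. All but finitely many small $t$ therefore work.

Let $\chi:\mathbb R^D\to[0,1]$ be smooth, equal to one on the unit ball, and zero outside the ball of radius two. Take radii $r_0=1,r_1,\dots,r_J$ with $r_{j+1}\le r_j/4$. For $0\le j<J$ and $S\in\mathcal S$, draw independent vectors $\theta_{j,S}\in\mathbb R^d$ that are uniform on $[-1,1]^D$ in the coordinates of $S$ and zero elsewhere. For a small constant $\delta>0$, define
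$$
z_0=(\tfrac12,\dots,\tfrac12),\qquad z_{j+1}=z_j+\delta r_jH^{-1}\sum_{S\in\mathcal S}\theta_{j,S},
$$
$$
f(x)=\tfrac12(x-z_0)^\top H(x-z_0)-\delta\sum_{j=0}^{J-1}\sum_{S\in\mathcal S}r_j\,\langle\theta_{j,S},x-z_j\rangle\,\chi\Big(\frac{(x-z_j)_S}{r_j}\Big). \tag{3}
$$
For $0\le j\le J$, let
$$
Z_j=\bigcup_{S\in\mathcal S}\{x:\|(x-z_j)_S\|\le2r_j\}.
$$
This union of cylinders contains the supports of the terms at level $j$.

**Lemma 1.** *For a sufficiently small constant $\delta$, independent of $J$ and the radii, the function (3) belongs to $\mathcal F^0$ and $x^*=z_J$. Moreover, $\|x^*-z_j\|\le r_j/3$ and $Z_{j+1}\subset Z_j$.*

### 3.2 The Cost of Passing a Level

Extend the actions past the horizon by setting $(x_t,i_t)=(\hat x,i_T)$ for $t>T$. Let $\tau_j$ be the time of the $\lceil r_j^{-2}\rceil$-th query in $Z_j$, or infinity if there is none. Then $\tau_j\le\tau_{j+1}$. Given an integer $L_j\ge1$, define the window
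$$
I_j=\{t:\tau_j<t\le\min(\tau_j+L_j,\tau_{j+1})\}.
$$
The windows are disjoint. For $\epsilon\in(0,1)$, let $E_j$ be the event that $\tau_j<\infty$, at most $a$ distinct blocks are queried in $I_j$, and at least one of the following holds:

* $\tau_{j+1}\le\tau_j+L_j$;
* $\|x_t-x^*\|\le\epsilon r_j$ for at least $L_j/2$ times $t\in I_j$.

Thus $E_j$ is the event that the learner makes progress at level $j$ while using few blocks.

**Lemma 2.** *There is a constant $C_1\ge1$ such that, for every algorithm and $0\le j<J$,*
$$
L_j\,r_{j+1}^2\,(r_{j+1}/r_j)^D\le2\epsilon\quad\Longrightarrow\quad\mathbb P(E_j)\le C_1\sqrt\epsilon .
$$
*The probability includes the draw of $\theta$.*

Outside $E_j$, a window that starts at a finite time either contains at least $a$ switches or contains many queries far from $x^*$. Summing over the levels gives Theorems 1 and 2. Appendix A contains the full proofs.

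## 4 Precision Control under a Switching Budget

The next theorem shows that the exponents in (1) are the right ones.

**Theorem 3.** *Consider either of the following settings.*

*(a) The class is $\mathcal F^0$, and $n=2$ or $m\ge4$. Put $\bar\rho=\rho$ and $\bar\lambda=\lambda$.*

*(b) The class is $\mathcal F$, and $m=1$. Put $\bar\rho=d^2/4+12d$ and $\bar\lambda=d^2/8+6d$.*

*Let $K\ge n-1$ and $K'=K-n+2$. Each of the bounds*
$$
R(T)\le C\,T^{\frac{\bar\rho}{\bar\rho+2K'}}\log^5T,\qquad \mathrm{Err}(T)\le C\,T^{-1+e^{-K'/\bar\lambda}}\log^5T
$$
*is achieved by an algorithm that never makes more than $K$ switches.*

By Theorems 1 and 3, the least budget $K_r$ that permits regret $\tilde O(T^r)$ satisfies
$$
\frac{\rho(1-r)}{2r}\le K_r\le\Big\lceil\frac{\bar\rho(1-r)}{2r}\Big\rceil+n-2 .
$$
The least budget that permits error $\tilde O(1/T)$ lies between $(\lambda-o(1))\log\log T$ and $\bar\lambda\log\log T+n$. For $n=2$ we have $K'=K$, so the exponents in setting (a) match exactly. These are the results stated in Section 1.3.

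### 4.1 The General Structure

The algorithms run phases $k=0,\dots,K$. Phase $k$ queries only block $1+(k\bmod n)$. They maintain nested boxes $B_k$ with sides at most $w_k$. The precisions $w_k$ are nonincreasing powers of two, fixed in advance. For all integers $k\le n-2$, we set $w_k=1$ and $B_k=\mathcal X$.

For $n-1\le k\le K$, *task $k$* consists of all the sampling needed to compute $B_k$ and a candidate point $\hat x_k$. Its samples are spread over phases $k-n+1,\dots,k$.

> **Algorithm 1.** For $k=0,\dots,K$, using block $1+(k\bmod n)$:
>
> 1. If $k\ge n-1$, complete task $k$ to obtain $B_k$ and $\hat x_k$.
> 2. Take this block's samples for those of the tasks $k+1,\dots,k+n-1$ that exist.
>
> Then query $\hat x_K$ without switching until time $T$, and output it. Stop earlier if the horizon is reached.

The main design question is how to limit the sampling in step 2. Tabulating a partial gradient over all of $B_k$ would be a $d$-dimensional problem. We instead reconstruct differences of $f$ by integrating along paths. The paths are chosen so that the block queried $a$ phases earlier needs a table of dimension only $D_a$, the dimension that appears in the lower bound.

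### 4.2 The Cost of a Task

Fix a task $k$ and write $A_a=w_{k-a}/w_k$. In the next two lemmas, assume $K\le n+\lceil\log T\rceil$ and $w_K\ge T^{-1/2}$. The conclusions hold for all tasks simultaneously with probability at least $1-1/T$.

**Lemma 3.** *For $\mathcal F^0$ with $m\ge2$, task $k$ can be implemented so that $f(\hat x_k)-f^*\le Cw_k^2$. Its samples form groups $a=1,\dots,n-1$. Group $a$ has at most*
$$
Cw_k^{-2}\big(A_a^{D_a}+A_a^2A_{a-1}^{D_a}\big)\log^4T \tag{4}
$$
*samples, each with regret at most $Cw_{k-a}^2$. For $n=2$ and $m=1$, the same holds with the second summand omitted.*

**Lemma 4.** *For $\mathcal F$ with $m=1$, task $k$ can be implemented so that $f(\hat x_k)-f^*\le Cw_k^2$. It uses at most*
$$
Cw_k^{-2}A_{2d}^2\Big(A_{2d}^2+A_1^d+\sum_{a=1}^{d-1}A_a^{d-a}\Big)\log^2T \tag{5}
$$
*samples, each with regret at most $Cw_{k-2d}^2$.*

A geometric sequence of precisions equalizes the regret of the tasks. A sequence for which $\log(Tw_k^2)$ decays geometrically equalizes their sample sizes. These two choices give Theorem 3. The lemmas are proved in Appendix B and the theorem in Appendix C.

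## 5 Discussions

**Quadratic objectives.** For quadratic $f\in\mathcal F^0$, each partial gradient is affine. Each phase of task $k$ can estimate its partial gradient to accuracy $cw_k$ at the corners of its current box, and hence throughout that box. The point of $B_{k-1}$ with the smallest estimated gradient is then within $w_k/2$ of $x^*$, which determines $B_k$.

A task now has regret at most $CA_{n-1}^2\log T$. The regret calculation of Appendix C applies with $\bar\rho=2(n-1)$ and gives $\tilde O(T^{(n-1)/(K+1)})$. So $2d-3$ scalar switches suffice for regret $\tilde O(\sqrt T)$. By Theorem 1, allowing an arbitrarily small fixed variation in the Hessian raises the requirement to order $d^2$.

**What the algorithms use.** The upper bounds move coordinates other than the observed one, as the model of [1] permits. They may also pass large tables between phases. They therefore economize on the number of messages and not on their length. The lower bounds allow messages of any length.

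**Remaining gaps.** The results concern fixed $d$ and growing $T$. Our constants depend at least exponentially on $d$. For scalar coordinates with $d\ge3$, the leading coefficient $d^2/8$ is determined but the term of order $d$ is not. We also do not prove the exact coefficient for three or more blocks of size two or three.

## Appendix A: Proofs of Theorems 1 and 2

We first derive the theorems from Lemmas 1 and 2, and then prove the lemmas.

Two elementary bounds handle small parameter values:
$$
R(T)\ge c,\qquad \mathrm{Err}(T)\ge c/T. \tag{6}
$$
Both use two objectives $\frac\alpha2\|x-z\|^2$ with different centers. For the first, take centers a constant distance apart and consider the first query. For the second, take centers $c/\sqrt T$ apart. The two observation laws then have Kullback–Leibler divergence at most $1/2$, and Le Cam's two-point bound applies.

### An inequality between regret and switches

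Let $Q\ge4$, $\epsilon Q^{D+2}\ge1$ and $T\ge4Q^{D+2J}$. We claim that
$$
\frac{\sup_f\mathbb E[N]}{aJ}\ge1-C_1\sqrt\epsilon-C\,R(T)\Big(\frac1{J\epsilon^3Q^{D+2}}+\frac{Q^{2J-2}}T\Big). \tag{7}
$$

Use (3) with $r_j=Q^{-j}$ and $L_j=\lfloor\epsilon Q^{D+2+2j}\rfloor$. Lemma 2 applies at every level $j<J$, and $1\le L_j\le T/4$. Let $\mathcal R=\sum_{t\le T}(f(x_t)-f^*)$.

Suppose first that $\tau_{J-1}\le3T/4$. Then all the windows lie within the horizon. Consider a level at which $E_j$ fails. If more than $a$ blocks are queried in $I_j$, this window contains at least $a$ switches. Otherwise $|I_j|=L_j$, and at least half of its queries are farther than $\epsilon r_j$ from $x^*$. Its regret is then at least
$$
\frac{L_j}2\cdot\frac\alpha2\epsilon^2r_j^2\ge V:=\frac\alpha8\epsilon^3Q^{D+2}.
$$

Suppose next that $\tau_{J-1}>3T/4$. At most $Q^{2J-2}\le T/4$ of the first $\lfloor3T/4\rfloor$ queries lie in $Z_{J-1}$. At least $T/4$ queries therefore lie outside it. By Lemma 1, each is at distance at least $r_{J-1}$ from $x^*$. Hence $\mathcal R\ge\alpha TQ^{2-2J}/8$.

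In both cases,
$$
J\le\frac Na+\sum_{j<J}\mathbf 1_{E_j}+\frac{\mathcal R}V+J\,\frac{8Q^{2J-2}\mathcal R}{\alpha T}.
$$
Taking expectations and dividing by $J$ proves (7).

### Proof of Theorem 1

For a given $a$, set
$$
J=\lfloor K/a\rfloor+1,\qquad\epsilon=(2C_1aJ)^{-2}.
$$
Since $K\le aJ-1$,
$$
\frac K{aJ}+C_1\sqrt\epsilon\le1-\frac1{2aJ}. \tag{8}
$$

*Regret.* Choose $a$ attaining $\rho$, and let $Q=(T/4)^{1/(D+2J)}$. If $Q\ge4$ and $\epsilon Q^{D+2}\ge1$, then (7) and (8) give
$$
\frac1{2aJ}\le C\,R(T)\,J^5Q^{-(D+2)}.
$$
Thus $R(T)\ge cJ^{-6}Q^{D+2}$. If either condition fails, then $J^{-6}Q^{D+2}\le C$, and the same bound follows from (6). It remains to note that
$$
\frac{D+2}{D+2J}\ge\frac{D+2}{D+2+2K/a}=\frac\rho{\rho+2K}.
$$

*Error.* Choose $a$ attaining $\lambda$, and put $\nu=D/(D+2)$. Then $\nu^{J-1}\ge\nu^{K/a}=e^{-K/\lambda}$. If $T^{\nu^{J-1}}<4^{D+2}$, the claim follows from (6). Otherwise take
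$$
r_j^2=(T/\epsilon)^{-1+\nu^j},\qquad L_j=2T.
$$
For $j<J$, these choices satisfy
$$
r_j/r_{j+1}=(T/\epsilon)^{\nu^j/(D+2)}\ge4,\qquad L_jr_{j+1}^{D+2}/r_j^D=2\epsilon .
$$
So Lemmas 1 and 2 apply.

Let $\Gamma$ be the event $\|\hat x-x^*\|\le\epsilon r_{J-1}$. On $\Gamma$ we have $\hat x\in Z_j$, and hence $\tau_j<\infty$, for every $j<J$. Moreover, either $\tau_{j+1}\le\tau_j+2T$, or $I_j$ contains at least $T$ times past the horizon, at which $x_t=\hat x$. At each level, therefore, either $E_j$ holds or $I_j$ contains at least $a$ switches. This gives
$$
aJ\,\mathbf 1_\Gamma\le N+a\sum_{j<J}\mathbf 1_{E_j}.
$$
By Lemma 2 and (8), $\mathbb P(\Gamma^c)\ge1/(2aJ)$. Strong convexity now yields
$$
\mathrm{Err}(T)\ge\frac{\alpha\epsilon^2r_{J-1}^2}{4aJ}\ge cJ^{-7}\,T^{-1+\nu^{J-1}}.\qquad\blacksquare
$$

### Proof of Theorem 2

Apply (7) with
$$
a=1,\qquad\epsilon=(4C_1)^{-2},\qquad Q=C_2\gamma,\qquad J=\Big\lfloor\frac{\log T}{4\log Q}\Big\rfloor,
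$$
where $C_2$ is a large constant. Since $Q^{2J}\le\sqrt T$, the conditions of (7) hold for large $T$.

The first term containing $R(T)$ is at most $C\gamma\log Q/Q^3$. This is below $1/8$ for large $C_2$, uniformly in $\gamma\ge2$. The second is at most $C\gamma\log T/\sqrt T$, which is below $1/8$ for large $T$. Hence $\sup_f\mathbb E[N]\ge J/2\ge c\log T/\log\gamma$. $\blacksquare$

### Proof of Lemma 1

For small $\delta$ we have $\|z_{j+1}-z_j\|\le r_j/4$, so $\|z_J-z_j\|\le r_j/3$. In particular $z_J\in\mathcal X$. Also,
$$
\|(x-z_{j+1})_S\|\le2r_{j+1}\quad\Longrightarrow\quad\|(x-z_j)_S\|\le3r_j/4. \tag{9}
$$
This proves $Z_{j+1}\subset Z_j$.

The term $(j,S)$ of (3) has gradient of norm at most $C\delta r_j$ and Hessian of norm at most $C\delta$. Its Hessian vanishes outside the shell $r_j\le\|(x-z_j)_S\|\le2r_j$. For fixed $S$, these shells are disjoint by (9). Hence $\|\nabla^2f-H\|\le C\delta|\mathcal S|$ everywhere, and $\alpha I\preceq\nabla^2f\preceq\beta I$ for small $\delta$.

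All the cutoffs equal one near $z_J$. Therefore
$$
\nabla f(z_J)=H(z_J-z_0)-\delta\sum_{j,S}r_j\theta_{j,S}=0.\qquad\blacksquare
$$

### Proof of Lemma 2

A window with at most $a$ blocks misses every block of some $S\in\mathcal S$. Let $E_{j,S}$ be the event that $E_j$ holds and no block of $S$ is queried in $I_j$. It suffices to prove $\mathbb P(E_{j,S})\le C\sqrt\epsilon$.

Obtain $f^\circ$ from (3) by deleting the term $(j,S)$ and all terms at levels greater than $j$. Let $\mathbb P^\circ$ be the law under which observations come from $f^\circ$. The objects $Z_l$, $\tau_l$, $x^*$ and $E_{j,S}$ keep their definitions as functions of $\theta$ and the actions.

*Step 1: change of measure.* Fix $\theta$. Call a time $t$ *active* if $t\le\tau_j$, or if $t\in I_j$ and $i_u\notin S$ for all $\tau_j<u\le t$. The active times form an initial segment. Whether $t$ is active is determined before $Y_t$ is observed.

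Consider a hybrid run whose observations come from $f$ at active times and from $f^\circ$ at other times. Couple it to the true run using the same seed and noise. The two runs take the same actions up to and including the first inactive time. If $E_{j,S}$ occurs in either run, then all times through the end of $I_j$ are active, and the actions at those times determine the event. So $E_{j,S}$ has the same probability in both runs.

Let $\Delta_t=\nabla_{i_t}(f-f^\circ)(x_t)$ at active times, and $\Delta_t=0$ otherwise. The term $(j,S)$ has zero derivative in every block outside $S$. The other deleted terms are supported in $Z_{j+1}$. Consequently,
$$
\|\Delta_t\|\le Cr_j\mathbf 1\{t\le\tau_j,\ x_t\in Z_j\}+Cr_{j+1}\mathbf 1\{t\le\tau_{j+1},\ x_t\in Z_{j+1}\}.
$$
By the definition of the stopping times, every path satisfies
$$
\sum_t\|\Delta_t\|^2\le Cr_j^2\lceil r_j^{-2}\rceil+Cr_{j+1}^2\lceil r_{j+1}^{-2}\rceil\le C.
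$$
With $\zeta_t$ denoting the noise under $\mathbb P^\circ$, the likelihood ratio of the hybrid run is
$$
\Lambda=\exp\Big(\sigma^{-2}\sum_{t\le T}\big(\langle\Delta_t,\zeta_t\rangle-\tfrac12\|\Delta_t\|^2\big)\Big).
$$
Its square is a mean-one exponential martingale, evaluated at $T$, multiplied by $\exp(\sigma^{-2}\sum_{t\le T}\|\Delta_t\|^2)$. Thus $\mathbb E^\circ[\Lambda^2\mid\theta]\le C$. Cauchy–Schwarz on the joint law of $\theta$ and the run gives
$$
\mathbb P(E_{j,S})\le C\sqrt{\mathbb P^\circ(E_{j,S})}. \tag{10}
$$

*Step 2: the reference run.* Under $\mathbb P^\circ$, condition on the seed, the noise and all parameters except $\theta_{j,S}$. Neither $f^\circ$ nor $Z_j$ depends on $\theta_{j,S}$. So the actions and $\tau_j$ are now fixed, while $\theta_{j,S}$ is still uniform. We may assume $\tau_j<\infty$.

Each of $z_{j+1}$ and $x^*$ equals a fixed vector plus $\delta r_jH^{-1}\theta_{j,S}$. By (2), its projection onto any $S'\in\mathcal S$ has density at most $Cr_j^{-D}$. For each fixed $x$, the conditional probabilities therefore satisfy
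$$
\mathbb P^\circ(x\in Z_{j+1})\le C(r_{j+1}/r_j)^D,\qquad\mathbb P^\circ(\|x-x^*\|\le\epsilon r_j)\le C\epsilon. \tag{11}
$$

By time $\tau_j$, at most $\lceil r_j^{-2}\rceil\le r_{j+1}^{-2}/8$ queries have fallen in $Z_{j+1}$. So $\tau_{j+1}\le\tau_j+L_j$ requires at least $r_{j+1}^{-2}/2$ of the next $L_j$ queries to fall there. By (11) and Markov's inequality, this has probability at most
$$
CL_jr_{j+1}^2(r_{j+1}/r_j)^D\le C\epsilon .
$$
Likewise, the probability that half of these $L_j$ queries are within $\epsilon r_j$ of $x^*$ is at most $C\epsilon$. Thus $\mathbb P^\circ(E_{j,S})\le C\epsilon$, and (10) completes the proof. $\blacksquare$

## Appendix B: Proofs of Lemmas 3 and 4

### Estimating increments

Suppose that $y,z\in\mathcal X$ differ only in block $i$ and that $\|y-z\|\le\ell$. Query block $i$ at a uniformly random point of the segment between them. Then $\langle Y,(y-z)_i\rangle$ has mean $f(y)-f(z)$ and is $C\ell$-sub-Gaussian. For $\eta\le\ell$, averaging
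$$
C(\ell/\eta)^2\log T \tag{12}
$$
such samples estimates the increment within $\eta$, with conditional failure probability at most $T^{-2}$. Similarly, $\lceil C\eta^{-2}\log T\rceil$ samples estimate a partial derivative at a point within $\eta$.

At most $T$ estimates are started, so all completed estimates are accurate with probability at least $1-1/T$. We work on this event.

### Proof of Lemma 3 for $m\ge2$

Let $M\ge4$ be a constant power of two with $M^2\ge32\beta d/\alpha$. We maintain that $B_k$ is a cube of side $w_k$ that contains $x^*$ and has corners in $(w_k/M)\mathbb Z^d$.

Fix a task $k$ and put $h=w_k/M$. Relabel the blocks by age, so that block $a$ is the one queried in phase $k-a$, for $0\le a<n$. For $a\ge1$, let $p^a$ be the lowest corner of $B_{k-a}$. It lies in $h\mathbb Z^d$.

*Paths.* Given $x\in B_{k-1}\cap h\mathbb Z^d$, set $p^0=x$. We connect $x$ to $p^{n-1}$ in stages $a=1,\dots,n-1$. Stage $a$ starts at $(p^{a-1}_{<a},x_{\ge a})$ and has two parts.

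1. For $j=0,\dots,a-1$ in turn, move block $j$ from $p_j^{a-1}$ to $p_j^a$ along one edge.
2. Move block $a$ from $x_a$ to $p_a^a$ through the points
$$
p_a^a+\ell\,\big\lfloor(x_a-p_a^a)/\ell\big\rfloor,\qquad\ell=h,2h,4h,\dots,2w_{k-a},
$$
where rounding is coordinatewise.

The stage ends at $(p^a_{\le a},x_{>a})$, where the next stage starts. It stays inside $B_{k-a}$, on which $f-f^*\le\beta dw_{k-a}^2/2$. The samples for stage $a$ form group $a$.

A path has at most $C\log T$ edges. We estimate the increment on each edge within $cw_k^2/\log T$. For small $c$, their sum determines $f(x)-f(p^{n-1})$ within $\alpha w_k^2/128$. By (12), an edge of length at most $C\ell$, where $\ell\ge h$, costs at most $C\ell^2w_k^{-4}\log^3T$ samples.

*Edges sampled in advance.* An edge in part 1 with $j\ge1$ is determined by $p^{a-1}$, $p^a$ and $x_{\ge a}$. Since $j\le a-1$, both corners are known once $B_{k-j}$ has been computed. Phase $k-j$ estimates this edge for every $x\in B_{k-j}\cap h\mathbb Z^d$. There are at most $CA_j^{D_a}\le CA_{a-1}^{D_a}$ distinct edges, each costing at most $CA_a^2w_k^{-2}\log^3T$ samples.

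Phase $k-a$ estimates the edges in part 2 for every $x\in B_{k-a}\cap h\mathbb Z^d$. At most $C(w_{k-a}/\ell)^mA_a^{D_a-m}$ distinct edges lead from spacing $\ell$ to spacing $2\ell$. Their total cost is at most
$$
Cw_k^{-2}A_a^{D_a}(w_k/\ell)^{m-2}\log^3T\le Cw_k^{-2}A_a^{D_a}\log^3T,
$$
because $m\ge2$ and $\ell\ge w_k/M$. There are at most $C\log T$ values of $\ell$. All edges sampled in advance for stage $a$ lie in $B_{k-a}$.

*Completion in phase $k$.* Only the edges in block $0$ remain, and phase $k$ estimates them on demand. It can thus evaluate $f(x)-f(p^{n-1})$ at any $x\in B_{k-1}\cap h\mathbb Z^d$. One evaluation adds at most $CA_a^2w_k^{-2}\log^3T$ samples to group $a$.

Start with the cube $B_{k-1}$. While the current cube has side $w>w_k$, evaluate its $(M+1)^d$ points in $(w/M)\mathbb Z^d$. Let $y$ be the one with the smallest estimate. Comparing with the grid point nearest to $x^*$ gives
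$$
\frac\alpha2\|y-x^*\|^2\le f(y)-f^*\le\frac{\beta dw^2}{2M^2}+\frac{\alpha w_k^2}{64}\le\frac{\alpha w^2}{32}.
$$
Hence $\|y-x^*\|\le w/4$. Take the cube of side $w/2$ centered at $y$, and shift it minimally so that it lies inside the current cube. It still contains $x^*$, and its corners lie in $(w/M)\mathbb Z^d$.

After at most $C\log T$ evaluations, this gives $B_k$. Let $\hat x_k$ be any point of $B_k$. Adding the costs proves (4). $\blacksquare$

### Proof of Lemma 3 for $n=2$ and $m=1$

Write $x=(u,v)$, where phase $k-1$ queries $u$ and phase $k$ queries $v$. Suppose that $B_{k-1}=U\times V$ contains $x^*=(u^*,v^*)$. The map $u(v)=\arg\min_{u\in U}f(u,v)$ is $(\beta/\alpha)$-Lipschitz, and $u(v^*)=u^*$. Put $h=w_k/M$ for a large constant $M$. Place a grid of spacing at most $h$ on $V$, with at most $CA_1$ points.

For each grid point $v$, phase $k-1$ bisects $U$ using estimates of $\partial_uf$ of accuracy $h$. It stops when an estimate has magnitude at most $h$ or the interval is shorter than $h$. Every sign used is correct. By strong convexity, the resulting point $\hat u(v)$ is within $Ch$ of $u(v)$.

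Phase $k$ estimates $\partial_vf(\hat u(v),v)$ within $h$ at every grid point. This determines $\bar g(v)=\partial_vf(u(v),v)$ within $Ch$. The function $\bar g$ is $C$-Lipschitz and vanishes at $v^*$. For $z=(u(v),v)$, strong convexity and the optimality of $u(v)$ give
$$
\alpha\|z-x^*\|^2\le\langle\nabla f(z),z-x^*\rangle\le|\bar g(v)|\,\|z-x^*\|.
$$
The grid point whose estimate has the smallest magnitude therefore gives $\hat x_k=(\hat u(v),v)$ within $Ch$ of $x^*$, with $C$ independent of $M$. Choose $M$ so that this distance is at most $w_k/2$, and set
$$
B_k=B_{k-1}\cap\big(\hat x_k+[-w_k/2,w_k/2]^2\big).
$$
The task uses at most $CA_1w_k^{-2}\log^2T$ samples, all in $B_{k-1}$. $\blacksquare$

### Proof of Lemma 4

A side of a box may now be a single point. We maintain nested boxes with three properties:

1. The sides of $B_k$ have length at most $w_k$.
2. Each task increases the minimum of $f$ over the box by at most $2GT^{-2}$.
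3. If $i$ is the coordinate of phase $k$, then either side $i$ of $B_k$ is a point or $|g_i|\le4Gw_k$ on $B_k$.

They hold for $k\le d-2$. Applying property 3 to the last $d$ phases shows that $f$ is $Cw_{k-d+1}$-Lipschitz on $B_k$. Property 2 gives $\min_{B_k}f-f^*\le C/T\le Cw_K^2$.

Fix a task $k$ and put
$$
U=B_{k-d+1},\qquad W=w_{k-2d},\qquad h=w_k/M,
$$
where $M$ is a large constant. All samples of the task will lie in $U$. This box has sides at most $W$. On it, $f$ is $CW$-Lipschitz and $f-f^*\le CW^2$, which is the required regret per sample.

*Values on a grid.* Divide each side of $U$ of length $\ell>0$ into $\lceil\ell/h\rceil$ equal pieces. For $B\subset U$, let $\mathcal V(B)$ be the set of vertices of the cells that meet $B$. If $B$ has sides at most $w$, where $w\ge h$, then each coordinate takes at most $Cw/h$ values on $\mathcal V(B)$.

Label the coordinates by age as before, and fix a corner $p$ of $U$. Then
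$$
f(x)-f(p)=\sum_{a=0}^{d-1}\big[f(p_{<a},x_{\ge a})-f(p_{\le a},x_{>a})\big].
$$
Term $a$ is an increment along coordinate $a$, and it depends on $x$ only through $x_{\ge a}$. For $a\ge1$, phase $k-a$ estimates it for all $x\in\mathcal V(B_{k-a})$. This involves at most $CA_a^{d-a}$ distinct increments. Phase $k$ estimates term $0$ for all $x\in\mathcal V(B_{k-1})$, which involves at most $CA_1^d$ increments.

For $0\le a<d$, phase $k-a$ also estimates
$$
f_a(s)=f(s,p_{-a})-f(p)
$$
on a grid of spacing at most $h^2/W$ along side $a$ of $U$. This takes at most $CA_{2d}^2$ further increments.

Every increment is estimated within $h^2$. By (12), each costs at most $CA_{2d}^2w_k^{-2}\log T$ samples, so the total is within (5).

*Interpolation.* Since $f_a$ is $CW$-Lipschitz, linear interpolation determines it everywhere on its side within $Ch^2$. The nonsmooth terms cancel in
$$
e(x)=f(x)-f(p)-\sum_af_a(x_a),
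$$
so $e$ has a $2\beta$-Lipschitz gradient. Its values on $\mathcal V(B_{k-1})$ are known within $Ch^2$. Multilinear interpolation has nonnegative weights and reproduces affine functions. It therefore determines $e$ throughout $B_{k-1}$ within $Ch^2$.

We obtain a continuous estimate of $f-f(p)$ on $B_{k-1}$ with error at most $Ch^2$, where $C$ is independent of $M$. Choose $M$ so that this error is at most $\alpha w_k^2/16$. Let $\hat x_k$ minimize the estimate, and let $x^\circ$ minimize $f$, both over $B_{k-1}$. Then
$$
f(\hat x_k)-f(x^\circ)\le\alpha w_k^2/8,\qquad\|\hat x_k-x^\circ\|\le w_k/2 .
$$
Thus $f(\hat x_k)-f^*\le Cw_k^2$, and the box
$$
B'=B_{k-1}\cap\big(\hat x_k+[-w_k/2,w_k/2]^d\big)
$$
contains $x^\circ$.

*Trimming.* It remains to restore property 3. Let $i$ be the coordinate of phase $k$, and let $[l,u]$ be its side in $B'$. Fix $z\in B'$ and put $\bar g(s)=g_i(s,z_{-i})$ and $\eta=\beta\sqrt d\,w_k$. The function $\bar g$ is nondecreasing. Because the nonsmooth part is separable,
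$$
|g_i(x)-\bar g(x_i)|\le\eta\qquad\text{for all }x\in B'.
$$
To test a point $s$, estimate $\bar g(s)$ within $\eta$. Call $s$ *steep* if the estimate is below $-2\eta$.

If $s$ is steep, then $g_i<0$ on the part of $B'$ with $x_i\le s$. Deleting the part with $x_i<s$ therefore leaves the minimum unchanged. If $s$ is not steep, then $g_i\ge-4\eta$ on the part with $x_i\ge s$.

If $l$ is not steep, keep the side. Otherwise, if $u$ is steep, replace the side by $\{u\}$. In the remaining case, bisect while keeping a steep left endpoint and a non-steep right endpoint. Stop when they are within $T^{-2}$ of each other, and replace $l$ by the right endpoint. The minimum increases by at most $GT^{-2}$.

Apply the symmetric procedure at the other end, and call the result $B_k$. Either its side $i$ is a point or $|g_i|\le4\eta\le4Gw_k$ on it. All three properties hold. Trimming uses at most $Cw_k^{-2}\log^2T$ samples. $\blacksquare$

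## Appendix C: Proof of Theorem 3

We may assume $K\le n+\lceil\log T\rceil$. Indeed, at that budget both $T^{\bar\rho/(\bar\rho+2K')}$ and $T^{\exp(-K'/\bar\lambda)}$ are already bounded by constants. Since $f-f^*\le G\sqrt d$, the failure event of Appendix B adds at most $C$ to the regret and $C/T$ to the error.

In both parts below, we specify a decreasing sequence $(v_k)_{k\in\mathbb Z}$ with $v_{n-2}=1$. We let $w_k$ be the smallest power of two that is at least $\min(1,v_k)$. For every task $k$,
$$
v_k\le w_k\le2v_k,\qquad A_a\le2v_{k-a}/v_k .
$$

### Regret

Take
$$
q=T^{1/(\bar\rho+2K')},\qquad v_k=q^{-(k-n+2)}.
$$
Then $w_K\ge T^{-1/2}$ and $A_a\le2q^a$. We show that each task has regret at most $Cq^{\bar\rho}\log^4T$.

In setting (a), Lemma 3 bounds the regret of group $a$ by
$$
C\big(q^{a(D_a+2)}+q^{4a+(a-1)D_a}\big)\log^4T .
$$
The first exponent is at most $\rho$. The second summand is absent when $n=2$ and $m=1$. Otherwise there are two cases.

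* If $a\le2$, the assumptions of setting (a) give $D_a\ge2a$. The second exponent is then at most $a(D_a+2)\le\rho$.
* If $a\ge3$, then $m\ge4$ and $4a\le(a-1)(m+2)$. The second exponent is then at most $(a-1)(D_{a-1}+2)\le\rho$.

In setting (b), Lemma 4 and the inequality $a(d-a)\le d^2/4$ bound the exponent by
$$
8d+\max(4d,\,d^2/4)\le\bar\rho .
$$

There are at most $C\log T$ tasks. The queries at $\hat x_K$ add regret at most $CTq^{-2K'}=Cq^{\bar\rho}$. Hence $R(T)\le Cq^{\bar\rho}\log^5T$. This bound also holds if the horizon ends before the last task is complete.

### Error

Let $T_0=T/(C_0\log^5T)$ for a large constant $C_0$. If $T_0\le1$, the claim is trivial. Otherwise take
$$
v_k^2=T_0^{-1+\exp(-(k-n+2)/\bar\lambda)} .
$$
Again $w_K\ge T^{-1/2}$. Fix a task $k$ and put $y=T_0v_k^2\ge1$. Then
$$
A_a^2\le4\,y^{\,e^{a/\bar\lambda}-1}. \tag{13}
$$
We show that the factors involving the $A_a$ in (4) and (5) are at most $Cy$.

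In setting (a), the definition of $\lambda$ gives $e^{a/\lambda}-1\le2/D_a$. Hence $A_a^{D_a}\le Cy$. For the second summand of (4), when it is present, there are three cases.

* If $a=1$, it equals $A_1^2\le A_1^{D_1}$.
* If $a\ge2$ and $A_a\le A_{a-1}^2$, it is at most $A_{a-1}^{D_a+4}\le A_{a-1}^{D_{a-1}}$, since $m\ge4$.
* If $a\ge2$ and $A_a>A_{a-1}^2$, it is at most $A_a^{2+D_a/2}\le A_a^{D_a}$, since $D_a\ge4$.

In setting (b), put $s=e^{2d/\bar\lambda}/\bar\lambda$. For $a\le2d$ we have $e^{a/\bar\lambda}-1\le as$, so (13) gives $A_a\le2y^{as/2}$. The factor in (5) is therefore at most $Cy^{s(d^2/8+4d)}$, and
$$
s\,(d^2/8+4d)=e^{2d/\bar\lambda}\,(1-2d/\bar\lambda)\le1 .
$$

In both settings, each task uses at most $Cw_k^{-2}y\log^4T\le CT_0\log^4T$ samples, with $C$ independent of $C_0$. For large $C_0$, all tasks therefore finish by time $T$. Finally,
$$
\mathrm{Err}(T)\le Cw_K^2+C/T\le C\,T^{-1+e^{-K'/\bar\lambda}}\log^5T.\qquad\blacksquare
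$$
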